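# Optimal Generative Sliced MMD Flows with One Slice per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced maximum mean discrepancy (MMD) flows generate samples by repeatedly projecting particles and training data onto random directions and sorting them. Existing error bounds concern a single gradient evaluation and suggest many slices per step. In this paper, we analyze the whole particle algorithm for the kernel $K(x,y)=-|x-y|$ and show that one slice per step with a constant step size suffices. We consider positive densities of sufficiently large Sobolev smoothness $\beta$ on the sphere $\mathbb S^d$. After a warm-up whose length does not depend on the accuracy, the flow reaches the Wasserstein error $\varepsilon$ with $O(\varepsilon^{-(d-1)/(\beta+1)})$ slices in total. We prove that no method based on one-dimensional marginals achieves a better order, even with adaptive directions. If the flow is run on $M$ raw training samples and stopped early, it attains the minimax rate $M^{-(\beta+1)/(2\beta+d)}$. Moreover, $O(\varepsilon^{-4})$ particles suffice to make its output $\varepsilon$-close to exact samples which are independent of the training data. Two auxiliary coordinates transfer the minimax rate to densities on Euclidean balls.

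## 1 Introduction

Gradient flows in the space of probability measures turn a distance between distributions into a sampling method. The MMD is a convenient choice, since it can be evaluated from samples (Arbel et al., 2019). For the negative distance kernel, Hertrich et al. (2024) wrote its gradient as an average of one-dimensional gradients, each of which is obtained by sorting. This made MMD flows applicable to image generation.

The theory of this method is far from its practice. Hertrich et al. (2024) bound the error of one gradient evaluation with $P$ slices by $O(\sqrt{d/P})$. Such a bound does not tell whether the iteration approaches the target, nor how many slices are needed altogether. Further, the functional is not geodesically convex, the velocity field is discontinuous at every particle and training point, and the global minimizer is the training set itself. Indeed, the particles in their experiments end up on the training images, and they attribute generalization to the neural networks fitted afterwards. We ask whether projecting and sorting alone can learn a distribution, and at which cost.

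**Contributions.** We consider the sorting iteration on the sphere $\mathbb S^d\subset\mathbb R^{d+1}$ with one slice per step and a constant step size. During a fixed number of initial steps, the target is mixed with the latent distribution. The iteration uses no smoothing of the data, no injected noise and no averaging. For all positive target densities in a Sobolev ball satisfying assumption (4) below, the following resources suffice to generate samples with accuracy $\varepsilon$.

| Resource | Sufficient number | Matching lower bound |
|---|---|---|
| slices in total (= steps) | $\varepsilon^{-(d-1)/(\beta+1)}$ | for all adaptive methods using marginals of the target |
| training samples | $\varepsilon^{-(2\beta+d)/(\beta+1)}$ | for all estimators |
| particles | $\varepsilon^{-(2\beta+d+1)/(\beta+1)}$ | not claimed |

The target does not have to be close to the latent distribution. The proof has three main ingredients.

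- A random slice gains $(d-1)/2$ derivatives in mean square. This is exactly the amount needed to absorb the slicing noise into the dissipation, although a single slice is a poor approximation of the gradient.
- Two Lyapunov functions with a growing frequency scale keep the random iterates regular and give the sharp rate.
- A stability estimate compares the discontinuous particle system with a smooth flow. Its squared error grows only linearly in the number of steps.

**Related Work.** The closest result is due to Chizat et al. (2026, Thm. 1.4). They consider the exact continuous-time flow of Sobolev discrepancies on the torus, started close to a known target. For the order of the negative distance kernel, an initial density in $H^\gamma$ with $\gamma>d/2$ and a target in $H^{\gamma+(d+1)/2}$, they obtain the rate $t^{-(\gamma+1)/(d-1)}$ in $H^{-1}$. We take from them the idea of interpolating between the energy dissipation and a higher Sobolev estimate. To match the lower bounds, we have to avoid the loss of $(d+1)/2$ derivatives of the target. We also treat random slices, time steps, particles and empirical targets. Lin & Rigollet (2026) prove global rates for the uniform target. Boufadène & Vialard (2025) and Rosenzweig et al. (2026) study critical points. The latter also prove a mean-field limit on finite time intervals and rule out global Polyak–Łojasiewicz inequalities.

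For the related slice-matching scheme of Pitié et al. (2007), Thurin et al. (2026) derive rates between Gaussians with decreasing step sizes. They identify the propagation of density bounds as the obstacle to more general targets. Quasi-Monte Carlo directions for single kernel sums are analyzed by Hertrich et al. (2025).

The linearization of our iteration is a randomized Kaczmarz-type method (Strohmer & Vershynin, 2009). For noiseless linear problems, polynomial rates with constant step size are known (Berthier et al., 2020). The exponent $1/(d-1)$ is familiar from ridge approximation (Maiorov, 1999). The minimax Wasserstein rate is due to Niles-Weed & Berthet (2022) and, on manifolds, to Divol (2022). Nearly minimax rates for diffusion models were shown by Oko et al. (2023). Finally, our warm-up follows the linear interpolation of Moser (1965). The stability proof combines the coupling of Sznitman (1991) with an inequality in the spirit of the tangential cone condition of Hanke et al. (1995).

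**Outline of the Paper.** Section 2 introduces the algorithm and the smoothing property of random slices. In Section 3, we give the convergence rate and the lower bounds. Section 4 deals with finitely many samples and particles and contains the main result, Theorem 5. We conclude in Section 5. All proofs are in the appendices.

## 2 Sliced MMD Flows on the Sphere

Let $\sigma$ be the uniform distribution on $\mathbb S^d$. We identify absolutely continuous measures with their densities with respect to $\sigma$. The Euclidean norm is $|\cdot|$ and $\mathcal W_2$ is the corresponding Wasserstein distance. The operators $\nabla$, $\operatorname{div}$ and $\Delta$ act on the sphere. For a signed measure $f$ and $\xi\in\mathbb S^d$, the *slice* of $f$ is the distribution function
$$F_f^\xi(t):=f\{x:\langle\xi,x\rangle<t\}+\tfrac12 f\{x:\langle\xi,x\rangle=t\}.$$
Let $f$ have total mass zero, let $\xi\sim\sigma$, and define $c_*$ by $\mathbb E|\langle\xi,z\rangle|=|z|/c_*$. We set
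$$\mathcal Kf(x):=-\frac1{2c_*}\int|x-y|\,\mathrm df(y),\qquad \mathcal D^2(f):=\int\mathcal Kf\,\mathrm df=\mathbb E\int_{-1}^1F_f^\xi(t)^2\,\mathrm dt. \tag{1}$$
Then $\mathcal D(\mu-\nu)$ is a constant multiple of the MMD with the negative distance kernel. The last equality is the slicing identity of Hertrich et al. (2024), combined with the Cramér representation in one dimension. The *velocity field of one slice* is
$$V_\xi[f](x):=F_f^\xi(\langle\xi,x\rangle)\,(\xi-\langle\xi,x\rangle x),\qquad\text{and}\qquad\mathbb E\,V_\xi[f]=-\nabla\mathcal Kf. \tag{2}$$
Here the gradient of $|x-y|$ is set to zero at $x=y$. The second identity follows from $F_f^\xi(t)=\frac12\int\operatorname{sign}(t-\langle\xi,y\rangle)\,\mathrm df(y)$ and $\mathbb E[\operatorname{sign}(\langle\xi,z\rangle)\xi]=z/(c_*|z|)$.

**The Iteration.** For a tangent field $W$, let $\Psi_W(x):=(x+W(x))/|x+W(x)|$. We fix a step size $\tau>0$, a number $L$ of stages and a stage length $T$. Given probability measures $\mu_0$ and $\hat\nu$, the *one-slice MMD flow* with target $\hat\nu$ is
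$$\mu_{k+1}=(\Psi_{\tau V_k})_\#\mu_k,\qquad V_k=V_{\xi_k}\big[\mu_k-\hat\nu^{(l(k))}\big],\qquad \hat\nu^{(l)}:=\big(1-\tfrac lL\big)\sigma+\tfrac lL\hat\nu, \tag{3}$$
where $l(k):=\min\{L,1+\lfloor k/T\rfloor\}$ and the $\xi_k\sim\sigma$ are independent. After $(L-1)T$ steps, the target is $\hat\nu$ itself.

For an empirical measure $\mu_0$, this is Algorithm 1. Apart from the warm-up and the constraint to the sphere, it is the Euler scheme of Hertrich et al. (2024) with $P=1$. Their constant factors are absorbed into $\tau$.

> **Algorithm 1** One-slice MMD particle flow.
>
> **Input:** target $\hat\nu$, e.g., the empirical measure of the training data.
>
> Draw $x_1,\dots,x_N\sim\sigma$ independently. For $k=0,1,\dots$:
> 1. Draw $\xi\sim\sigma$. Sort the numbers $t_i=\langle\xi,x_i\rangle$ together with the projected data.
> 2. Set $g_i=\frac1N(r_i-\frac12)-F^\xi_{\hat\nu^{(l(k))}}(t_i)$, where $r_i$ is the rank of $t_i$ among $t_1,\dots,t_N$, averaged in case of ties.
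> 3. Replace $x_i$ by $x_i+\tau g_i(\xi-t_ix_i)$ and normalize it.

**Smoothness Classes.** Let $\Pi_\ell$ be the projection onto the space $\mathcal H_\ell$ of spherical harmonics of degree $\ell$, which has dimension $d_\ell\asymp(1+\ell)^{d-1}$. Set $S_\lambda:=\sum_{\ell\le\lambda}\Pi_\ell$. Let $\Lambda$ act as $(-\Delta)^{1/2}$ on functions with mean zero and as the identity on constants. The Sobolev space $H^q$ has the norm $\|f\|_q:=\|\Lambda^qf\|_{L^2(\sigma)}$ and the inner product $\langle\cdot,\cdot\rangle_q$. Vector fields are measured componentwise in $\mathbb R^{d+1}$. For $B\ge2$, we consider
$$\mathcal C(B):=\{\text{probability densities }\nu:\ \nu\ge1/B,\ \|\nu\|_\beta\le B\}.$$
Throughout the paper, we assume
$$d\ge4,\qquad\beta\ge\lfloor d/2\rfloor+3,\qquad\text{and}\quad\beta<\tfrac32(d-1)\ \text{ if $d$ is odd}. \tag{4}$$
We abbreviate
$$a:=\tfrac{d-1}2,\qquad s:=\tfrac{d+1}2,\qquad n:=\lfloor d/2\rfloor+1,\qquad m_*:=\lfloor\beta\rfloor+1 .$$
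Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $d,\beta,B$. It is known that $\mathcal D(f)\asymp\|f\|_{-s}$ and $\|\nabla\mathcal Kf\|_0\asymp\|f\|_{-d}$, see Appendix A.

**Theorem 1 (A Random Slice Is Smoothing).** *Let $f\in L^2(\sigma)$ have mean zero and let $|q|\le m_*+1$. Then*
$$\sup_\xi\|V_\xi[f]\|_q\lesssim\|f\|_{q-1},\qquad\mathbb E\|V_\xi[f]\|_q^2\lesssim\|f\|_{q-s}^2 .$$

The proof is given in Appendix A. For $q=-a$, we obtain $\mathbb E\|V_\xi[f]\|_{-a}^2\lesssim\|\mathbb EV_\xi[f]\|_0^2$. The left-hand side governs the leading $\tau^2$-term in the change of $\mathcal D^2$ during one step. The right-hand side governs the gain of order $\tau$. This is why the step size does not have to decrease.

## 3 Convergence with One Slice per Step

First, we consider the *population flow* $(\bar\mu_k)_k$. It is given by (3) with $\bar\mu_0=\sigma$ and a target $\nu\in\mathcal C(B)$, so that only the directions are random.

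**Theorem 2 (Convergence Rate of the One-Slice Flow).** *There exists $\tau_0=\tau_0(d,\beta,B)>0$ with the following property. For $\tau\in(0,\tau_0]$ and $p\in(0,1)$, there are $L,T,C$ depending only on $d,\beta,B,\tau,p$ such that, for every $\nu\in\mathcal C(B)$, there is an event $G$ with $\mathbb P(G)\ge1-p$ and*
$$\mathbb E\big[1_G\,\mathcal W_2^2(\bar\mu_k,\nu)\big]\le Ck^{-\frac{2(\beta+1)}{d-1}},\qquad\mathbb E\big[1_G\|\bar\mu_k-\nu\|_q^2\big]\le Ck^{-\frac{2(\beta-q)}{d-1}}$$
*for all $k\ge1$ and $q\in[-s,\beta]$.*

The proof is given in Appendix B. It also shows that $L=1$, i.e., no warm-up, suffices if $\|\nu-1\|_n$ is small.

After $k$ steps, the flow has used $\nu$ only through $k$ slices. We call any procedure a *$k$-slice method* if it successively chooses $k$ directions $\xi$, observes the entire functions $F_\nu^\xi$ and returns a probability measure. It may be randomized, each direction may depend on the earlier observations, and its computation time is unrestricted.

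**Theorem 3 (Lower Bounds for Slices and Samples).** *There exists $c=c(d,\beta)>0$ such that the following holds for all $k,M\ge1$.*

*(i) The output $\mu$ of any $k$-slice method fulfills*
$$\sup_{\nu\in\mathcal C(B)}\mathbb P\big(\mathcal W_2(\mu,\nu)\ge ck^{-\frac{\beta+1}{d-1}}\big)\ge\tfrac12 .$$

*(ii) Any estimator $\mu$ based on $M$ independent samples of $\nu$ fulfills*
$$\sup_{\nu\in\mathcal C(B)}\mathbb P\big(\mathcal W_2(\mu,\nu)\ge cM^{-\frac{\beta+1}{2\beta+d}}\big)\ge\tfrac12 .$$

The proof is given in Appendix C. Part (ii) is the known minimax bound, adapted to our class. By part (i), the rate in Theorem 2 is optimal. In terms of the total number of slices, it cannot be improved by larger batches of directions, momentum, quasi-Monte Carlo directions or another sliced loss.

## 4 Generative MMD Flows from Finitely Many Samples

### 4.1 MMD Particle Flows

The proof of Theorem 2 relies on Sobolev norms, which are infinite for particles and empirical targets. Therefore, we compare Algorithm 1 with a population flow. Let $x_i^{(k)}$ be the particles after $k$ steps with target $\hat\nu$. Let $\bar x_i^{(k)}$ be the images of the same initial points under the maps of the population flow with target $\nu$ and the same directions. Given the directions, the $\bar x_i^{(k)}$ are independent with law $\bar\mu_k$.

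**Theorem 4 (Long-Time Stability).** *After decreasing $\tau_0(d,\beta,B)$ if necessary, let $\tau,p,L,T$ be as in Theorem 2, and let $A\ge1$. Suppose that $\nu\in\mathcal C(B)$, an arbitrary probability measure $\hat\nu$ on $\mathbb S^d$ and $k,N\ge1$ fulfill*
$$\mathcal D^2(\hat\nu-\nu)+\frac1N\le Ak^{-\frac{2\beta+d+1}{d-1}} .$$
*Then, with probability at least $1-2p$,*
$$\frac1N\sum_{i=1}^N|x_i^{(k)}-\bar x_i^{(k)}|^2\le Ck^{-\frac{2(\beta+1)}{d-1}},$$
*where $C$ depends only on $d,\beta,B,\tau,p,A$.*

The proof is given in Appendix D. Note that $\hat\nu$ has to be close to a smooth density only in MMD.

### 4.2 Generative MMD Flows

Now let $y_1,\dots,y_M$ be independent samples of $\nu$ and $\nu_M:=\frac1M\sum_j\delta_{y_j}$. We allow $M=\infty$ with $\nu_\infty:=\nu$. The following theorem is our main result.

**Theorem 5 (Optimal Generation by Projecting and Sorting).** *For every sufficiently small $\tau>0$, depending only on $d,\beta,B$, and every $p\in(0,1)$, there exist $L,T,C$ depending only on $d,\beta,B,\tau,p$ with the following property. Let $\nu\in\mathcal C(B)$, $\varepsilon\in(0,1)$ and*
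$$k=\Big\lceil\varepsilon^{-\frac{d-1}{\beta+1}}\Big\rceil,\qquad M\ge\varepsilon^{-\frac{2\beta+d}{\beta+1}},\qquad N\ge\varepsilon^{-\frac{2\beta+d+1}{\beta+1}} .$$
*Run $k$ steps of Algorithm 1 with target $\nu_M$. Then, on an extension of the probability space, there are independent samples $z_1,\dots,z_N$ of $\nu$, which are independent of the training data and the directions, such that*
$$\mathbb P\Big(\frac1N\sum_{i=1}^N|x_i^{(k)}-z_i|^2\le C\varepsilon^2\Big)\ge1-p .$$
*If additionally $N\ge\varepsilon^{-d}$, then $\mathcal W_2\big(\frac1N\sum_i\delta_{x_i^{(k)}},\nu\big)\le C\varepsilon$ with probability at least $1-2p$.*

The proof is given in Appendix E. By the last assertion and Theorem 3, neither the exponent of $k$ nor that of $M$ can be improved.

**Remark 6 (Generalization).** Since $z_i$ is independent of the data, it lies within distance $r$ of the training set with probability $O(Mr^d)$. For the smallest admissible $M$, we have $\varepsilon=o(M^{-1/d})$. Hence, on the event in Theorem 5, a typical particle has distance at least of order $M^{-1/d}$ from all training points, just like a fresh sample. Early stopping alone prevents memorization in this setting.

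**Remark 7 (Computational Complexity).** One step costs $O((M+N)(d+\log(M+N)))$ operations, counting an evaluation of the explicit function $F_\sigma^\xi$ as one. By (4), the exponents of $1/\varepsilon$ in $k$, $M$ and $N$ are smaller than $2$, $4$ and $4$. Thus the total cost is $O(\varepsilon^{-6})$ in every admissible dimension, with a constant depending on $d$.

Finally, we consider data in the unit ball $\mathbb B\subset\mathbb R^{d_0}$. We set $d=d_0+1$ and *lift* $y\in\mathbb B$ to $(y,\sqrt{1-|y|^2}\,u)\in\mathbb S^d$, where $u$ is uniform on the unit circle.

**Corollary 8 (Euclidean Data).** *Let $d=d_0+1$ and $\beta$ fulfill (4). Let $f\ge1/B$ be a Lebesgue probability density on $\mathbb B$ with $\|f\|_{H^\beta(\mathbb B)}\le B$. Choose $k,N$ as in Theorem 5 and take*
$$M\ge\varepsilon^{-\frac{2\beta+d_0}{\beta+1}}$$
*independent samples of $f$. Run Algorithm 1 on $\lceil N/M\rceil$ independent lifts of each sample and keep the first $d_0$ coordinates of the particles. Then, for suitable $\tau,L,T,C$ as there, the conclusions of Theorem 5 hold with $f$ in place of $\nu$.*

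The proof is also given in Appendix E. The number of samples depends on $d_0$ and not on $d_0+1$, so it has the Euclidean minimax exponent of Niles-Weed & Berthet (2022). We do not claim that the number of slices is optimal in this case.

## 5 Conclusions

**Discussion.** We proved a guarantee for the sliced MMD particle algorithm which covers slicing, time discretization, particle approximation and sampling error together. Accurate gradients turn out to be unnecessary. One random slice per step is optimal in the total number of slices, and early stopping is optimal in the number of samples.

**Limitations.** We need positive and smooth densities on a sphere or a ball, and we use a warm-up. Our results do not cover the unconstrained flow in $\mathbb R^d$, data on unknown submanifolds or the approximation by neural networks. The constants, including the step size and the length of the warm-up, may depend badly on $d$. The upper bound on $\beta$ for odd $d$ comes from the finite smoothness of $V_\xi[f]$ at $\pm\xi$. Theorem 3(i) concerns the slices of $\nu$ itself.

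**Outlook.** It remains open whether the rates persist for $\beta\le d/2$, and whether the stopping time can be chosen from the data without knowing $\beta$.

## A Proof of Theorem 1

We first collect the standard facts used in all appendices. For spherical harmonics, we refer to Dai & Xu (2013).

**(F1)** Let $\Omega$ range over the rotation fields $x_i\partial_j-x_j\partial_i$, $i<j$, and let $\Omega^I$ denote an ordered product of $|I|$ of them. These fields are skew-adjoint, span the tangent spaces and commute with $\Delta=\sum\Omega^2$. Hence $\|g\|_m^2=\sum_{|I|=m}\|\Omega^Ig\|_0^2$ for $m\in\mathbb N$ and $g$ with mean zero.

**(F2)** For $r>d/2$ and $|q|\le r$, we have $\|g\|_\infty\lesssim\|g\|_r$ and $\|gf\|_q\lesssim\|g\|_r\|f\|_q$. For $\sum_i|I_i|\le m$, a smooth function $c$ and $U$ with values in a fixed compact set, the Gagliardo–Nirenberg–Moser inequalities state
$$\Big\|\prod_i\Omega^{I_i}g_i\Big\|_0\lesssim\sum_i\|g_i\|_m\prod_{j\ne i}\|g_j\|_\infty,\qquad\|c(\cdot,U(\cdot))\|_m\lesssim1+\|U\|_m,$$
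see Taylor (2011, Ch. 13, §3).

**(F3)** For $\ell\ge1$, the operator $\mathcal K$ acts on $\mathcal H_\ell$ as multiplication by
$$\kappa_\ell=\kappa\,\frac{\Gamma(\ell-\frac12)}{\Gamma(\ell+d+\frac12)}=\kappa\,\ell^{-d-1}(1+O(1/\ell)),$$
where $\kappa=\kappa(d)>0$ (Brauchart et al., 2014). Thus, for $f$ with mass zero, $\mathcal D(f)\asymp\|f\|_{-s}$, $\|\nabla\mathcal Kf\|_0\asymp\|f\|_{-d}$ and $\|\nabla\mathcal Kf\|_q\lesssim\|f\|_{q-d}$.

**(F4)** If $\nu\ge1/B$, then $\mathcal W_2(\mu,\nu)\lesssim\|\mu-\nu\|_{-1}$. If the densities $\mu,\nu$ are at most $2$, then $\|\mu-\nu\|_{-1}\lesssim\mathcal W_2(\mu,\nu)$. Both bounds hold on manifolds with nonnegative Ricci curvature (Peyre, 2018), and the geodesic distance on $\mathbb S^d$ is equivalent to the Euclidean one.

*Proof of Theorem 1.* By density, we may assume that $f$ is smooth. Let $P_\xi f$ be the average of $f$ over the rotations fixing $\xi$. It is a function of $t=\langle\xi,x\rangle$ and has the same slice in direction $\xi$ as $f$. Write $\Delta^{-1}P_\xi f=u(t)$. Under $\sigma$, the variable $t$ has the density $c'(1-t^2)^{d/2-1}$, and
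$$P_\xi f=(1-t^2)^{1-d/2}\big((1-t^2)^{d/2}u'\big)' .$$
Integration gives $F^\xi_f(t)=c'(1-t^2)^{d/2}u'(t)$. Since $\nabla t=\xi-tx$, we obtain
$$V_\xi[f]=c'(1-t^2)^{d/2}\,\nabla\Delta^{-1}P_\xi f .$$
For even $d$, the factor $(1-t^2)^{d/2}$ is smooth. For odd $d$, it equals $|y|^d$ in a chart $y\in\mathbb R^d$ around $\pm\xi$. It then belongs to $H^{m_*+1}$, because $m_*+1<3d/2$ by (4). In both cases, (F2) yields $\|V_\xi[f]\|_q\lesssim\|P_\xi f\|_{q-1}$.

On $\mathcal H_\ell$, the operator $P_\xi$ is the orthogonal projection onto the zonal harmonic $Z_{\ell,\xi}$, which represents the evaluation at $\xi$. This proves the first estimate. Moreover, $\|Z_{\ell,\xi}\|_0^2=d_\ell$ gives
$$P_\xi g=g(\xi)Z_{\ell,\xi}/d_\ell,\qquad\mathbb E\|P_\xi g\|_0^2=\|g\|_0^2/d_\ell,\qquad g\in\mathcal H_\ell. \tag{5}$$
Since $d_\ell\asymp(1+\ell)^{2a}$, it follows that $\mathbb E\|P_\xi f\|_{q-1}^2\asymp\|f\|_{q-1-a}^2=\|f\|^2_{q-s}$. ∎

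## B Proof of Theorem 2

We work simultaneously with the two choices
$$(m,\rho)=(n,\nu)\qquad\text{and}\qquad(m,\rho)=(m_*,1). \tag{6}$$
By (4), both fulfill $m\ge n$, $m-a\le\beta$ and $\|\rho\|_{m+2}\le B$. The first choice will keep the iterates in a neighborhood of $\nu$. The second one gives the sharp rate. It uses that the iterates are smoother than the target.

Let $W$ be a tangent field and $|I|=m$. By the Leibniz rule and (F2), the $L^2$-norm of $\Omega^I\operatorname{div}(gW)-\langle W,\nabla\Omega^Ig\rangle$ is $\lesssim\|W\|_{C^1}\|g\|_m+\|g\|_\infty\|W\|_{m+1}$. For $h$ with mean zero, we write $g=h+(g-h)$ and integrate $\Omega^Ih\,\langle W,\nabla\Omega^Ih\rangle$ by parts. This gives
$$|\langle h,\operatorname{div}(gW)\rangle_m|\lesssim\|h\|_m\Big(\|W\|_{C^1}\big(\|h\|_m+\|g-h\|_{m+1}\big)+\|g\|_\infty\|W\|_{m+1}\Big). \tag{7}$$
In the same way, the pairing extends continuously to $h\in H^m$ and $g-h,W\in H^{m+1}$. We always understand it in this sense.

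**Lemma 9 (Sobolev Norm of a Push-Forward).** *Let $\mu\in H^m$ be a probability density with $\|\mu\|_\infty\lesssim1$ and let $h=\mu-\rho$. Let $W\in H^{m+1}$ be a tangent field with sufficiently small $C^1$-norm. Then $(\Psi_W)_\#\mu\in H^m$ and*
$$\|(\Psi_W)_\#\mu-\rho\|_m^2\le\|h\|_m^2-2\langle h,\operatorname{div}(\mu W)\rangle_m+C\big(\|W\|_{m+1}^2+\|W\|_{C^1}^2\|h\|_m^2\big).$$

*Proof.* The right-hand side is continuous in $(\mu,\rho,W)$, and the left-hand side is lower semicontinuous under weak convergence of measures. Hence we may assume that all three are smooth.

For $u\in[0,1]$, the map $\Psi_u:=\Psi_{uW}$ is $C^1$-close to the identity and thus a diffeomorphism. Let $J_u$ be its Jacobian and $\mu_u=(\Psi_u)_\#\mu$. Collect $W$ and all $\Omega W$ in an array $U$, and set
$$e_0=\|U\|_\infty,\qquad e_1=\|U\|_m,\qquad\Theta=e_1+e_0\|h\|_m .$$
Note that $e_0\lesssim\min\{1,e_1\}$. By (F1) and a change of variables,
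$$\mathcal N(u):=\|\mu_u-\rho\|_m^2=\sum_{|I|=m}\|G_I(u)\|_0^2,\qquad G_I(u):=J_u^{1/2}\,\big(\Omega^I(\mu_u-\rho)\big)\circ\Psi_u .$$
Call $C_u(x)=c(x,uU(x))$ a *coefficient* if $c$ is a fixed smooth function. All powers of $J_u$ are coefficients. By the chain rule, $(\Omega g)\circ\Psi_u$ is a linear combination of the functions $\Omega'(g\circ\Psi_u)$ with such coefficients. Therefore, $G_I(u)$ is a finite sum of products
$$\Omega^{I_0}H_u\prod_{i\ge1}\Omega^{I_i}C_{i,u},\qquad\sum_{i\ge0}|I_i|\le m,\qquad H_u:=\mu/J_u-\rho\circ\Psi_u. \tag{8}$$
By (F2), every coefficient fulfills, for $j=1,2$,
$$\|C_u\|_\infty\lesssim1,\qquad\|C_u\|_m\lesssim1+e_1,\qquad\|\partial_u^jC_u\|_\infty\lesssim e_0^j,\qquad\|\partial_u^jC_u\|_m\lesssim e_0^{j-1}e_1 .$$
The same bounds hold for $\rho\circ\Psi_u$. Indeed, $\rho$ has two derivatives in $H^m\subset L^\infty$, and $\|g\circ\Psi_u\|_m\lesssim(1+e_1)\|g\|_m$ by the chain rule, a change of variables and the Hölder and Gagliardo–Nirenberg inequalities.

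Using $\|\mu\|_m\le\|h\|_m+B$ and $H_0=h$, we obtain
$$\|H_u\|_\infty\lesssim1,\qquad\|H_u\|_m\lesssim\|h\|_m+\Theta,\qquad\|\partial_u^jH_u\|_\infty\lesssim e_0^j,\qquad\|\partial_u^jH_u\|_m\lesssim e_0^{j-1}\Theta .$$
Differentiating (8) and applying (F2) yields $\|\partial_u^jG_I\|_0\lesssim e_0^{j-1}\Theta$ for $j=1,2$. In particular, $\|G_I(u)\|_0\lesssim\|h\|_m+\Theta$. Consequently,
$$|\mathcal N''(u)|\lesssim\Theta^2+e_0\Theta(\|h\|_m+\Theta)\lesssim\Theta^2 .$$
Since $\mathcal N'(0)=-2\langle h,\operatorname{div}(\mu W)\rangle_m$, Taylor's formula gives the claim. ∎

**Lemma 10 (Commutator Estimate).** *For $q\in\mathbb R$, there is $J=J(d,q)\ge2$ with the following property. Let $g$ be a spherical polynomial of degree at most $R$, $R\ge1$, with $\|g\|_\infty+\|\Delta g\|_\infty\lesssim1$. Then $\mathcal A_g\delta:=-\operatorname{div}(g\nabla\mathcal K\delta)$ fulfills, for $\delta\in H^q$ with mean zero,*
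$$\|\Lambda^{q+2a}\mathcal A_g\delta-\kappa g\Lambda^q\delta\|_0\lesssim_q R^J\|\delta\|_{q-1} .$$

*Proof.* We have $2\mathcal A_g\delta=-\Delta(g\mathcal K\delta)-g\Delta\mathcal K\delta+(\Delta g)\mathcal K\delta$. Let $E_\ell$ and $r_\ell$ be the eigenvalues of $-\Delta$ and $\Lambda$ on $\mathcal H_\ell$. The block from $\mathcal H_\ell$, $\ell\ge1$, to $\mathcal H_{\ell'}$ of the operator in question is
$$\Big(r_{\ell'}^{q+2a}\kappa_\ell\frac{E_\ell+E_{\ell'}}2-\kappa r_\ell^q\Big)\Pi_{\ell'}g\Pi_\ell+\frac12r_{\ell'}^{q+2a}\kappa_\ell\,\Pi_{\ell'}(\Delta g)\Pi_\ell .$$
It vanishes unless $|\ell-\ell'|\le R$. If $\ell\ge2R$, both scalar factors are $O(R\ell^{q-1})$ by (F3). Otherwise $\ell,\ell'\le3R$, and they are $O(R^{J-1}\ell^{q-1})$ for a suitable $J$. For fixed $\ell'-\ell$, the blocks have orthogonal domains and orthogonal ranges. Summing over the at most $2R+1$ values of $\ell'-\ell$ finishes the proof. ∎

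For a frequency scale $\lambda\ge1$, we define the Lyapunov function
$$\mathcal L(\mu,\lambda):=\|\mu-\rho\|_m^2+\lambda^{2(m+s)}\mathcal D^2(\mu-\nu).$$
We denote it by $Y$ for the first choice in (6) and by $Z$ for the second.

**Lemma 11 (One Step).** *There exist $\tau_0,\gamma,\iota\in(0,1)$ and $\lambda_0,C\ge1$, depending only on $d,\beta,B$, with the following property. Let $\nu\in\mathcal C(B)$, $\tau\le\tau_0$ and $\lambda\ge\lambda_0$. Let $\mu\in H^{m_*}$ be a probability density with $Y(\mu,\lambda)\le1$. Set*
$$V=V_\xi[\mu-\nu],\quad v=\mathbb EV,\quad\mu'=(\Psi_{\tau V})_\#\mu,\quad(\lambda')^{2a}=\lambda^{2a}+\gamma\tau,\quad b=\lambda^{-2a-2\iota} .$$
*Then $\mu'\in H^{m_*}$ almost surely, and*
$$\|\mu\|_\infty\le C,\qquad\|v\|_{C^1}+\mathbb E\|V\|_{C^1}^2\le Cb, \tag{9}$$
$$\mathbb E\,Y(\mu',\lambda')\le(1+C\tau b)Y(\mu,\lambda), \tag{10}$$
$$\mathbb E\,Z(\mu',\lambda')\le(1+C\tau b)Z(\mu,\lambda)+C\tau\lambda^{2(m_*-\beta-a)}. \tag{11}$$

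*Proof.* Let $\delta=\mu-\nu$ and $h=\mu-\rho$. Let $J$ be the largest exponent from Lemma 10 for $q\in\{n-a,\ m_*-a,\ 2m_*-\beta-2a\}$, and set $\iota=1/(8J)$. The constants below do not depend on $\tau$, $\gamma$ and $\lambda_0$, provided that $\lambda_0$ is large.

**1. Preliminary bounds.** We introduce the dissipation
$$Q:=\|\delta\|_{m-a}^2+\lambda^{2(m+s)}\|\delta\|_{-d}^2 .$$
Splitting the spectrum of $\Lambda$ at $\lambda$ and using $Y\le1$ and $s=d-a$, we get
$$\|\delta\|_q\lesssim\lambda^{q-n}\quad(-s\le q\le n),\qquad\|\delta\|_q\le\lambda^{q-m+a}Q^{1/2}\quad(-d\le q\le m-a). \tag{12}$$
Since $n-\frac14>\frac d2$, it follows that $\|\delta\|_\infty\lesssim\lambda^{-1/4}$. Thus $\|\mu\|_n\lesssim1$ and, for large $\lambda_0$, $\mu\ge1/(2B)$. Further, $H^{n+3/4}$ embeds into $C^1$. By Theorem 1, (F3) and (12),
$$\sup_\xi\|V\|_{C^1}\lesssim\lambda^{-1/4},\qquad\mathbb E\|V\|_{C^1}^2\lesssim\|\delta\|_{n-1/4-a}^2\lesssim b,\qquad\|v\|_{C^1}\lesssim\|\delta\|_{n-1/4-2a}\lesssim b .$$
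This proves (9). We also note that $\sup_\xi\|V\|_\infty^2\le\|\delta\|_0^2\lesssim b$.

**2. The Sobolev part.** By Theorem 1, we have $\mathbb E\|V\|_{m+1}^2\lesssim\|\delta\|_{m-a}^2\le Q<\infty$. Hence Lemma 9 applies almost surely to $W=\tau V$. It gives $\mu'\in H^m$ and
$$\mathbb E\|\mu'-\rho\|_m^2\le\|h\|_m^2-2\tau\langle h,\operatorname{div}(\mu v)\rangle_m+C\tau^2\big(Q+b\|h\|_m^2\big). \tag{13}$$
Let $R=\lambda^\iota$ and $g=S_R\nu$. Since $\beta\ge n+2$ and $m+1\le\beta+2$, we have
$$\|g\|_\infty+\|\Delta g\|_\infty\lesssim1,\qquad\|\nu-g\|_\infty+\|\mu-g\|_\infty\lesssim\lambda^{-\iota},\qquad\|\rho-g\|_{m+1}\lesssim R^2\le\lambda^{1/8} .$$
In particular, $g\ge1/(2B)$ for large $\lambda_0$. Using $v=-\nabla\mathcal K\delta$, we split
$$\langle h,\operatorname{div}(\mu v)\rangle_m=\langle h,\operatorname{div}((\mu-g)v)\rangle_m+\langle\delta,\mathcal A_g\delta\rangle_m+\langle\nu-\rho,\mathcal A_g\delta\rangle_m .$$

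For the first term, (F3) and (12) give $\|v\|_{C^1}\lesssim\lambda^{-a-1/4}Q^{1/2}$ and $\|v\|_{m+1}\lesssim\lambda^{-a}Q^{1/2}$. Applying (7) to $\mu-g=h+(\rho-g)$, we obtain
$$|\langle h,\operatorname{div}((\mu-g)v)\rangle_m|\lesssim b\|h\|_m^2+b^{1/2}\|h\|_mQ^{1/2} .$$

For the second term, Lemma 10 with $q=m-a$ and (12) yield
$$\langle\delta,\mathcal A_g\delta\rangle_m=\langle\Lambda^{m-a}\delta,\Lambda^{m+a}\mathcal A_g\delta\rangle_0\ge\frac\kappa{2B}\|\delta\|_{m-a}^2-C\lambda^{-7/8}Q .$$

The third term vanishes for the first choice in (6). For the second choice, we use Lemma 10 with $q=2m-\beta-2a$, which fulfills $1-d\le q\le m-a$. Together with (12), this gives
$$|\langle\nu-1,\mathcal A_g\delta\rangle_m|\le B\|\mathcal A_g\delta\|_{2m-\beta}\lesssim\|\delta\|_q+\lambda^{1/8}\|\delta\|_{q-1}\lesssim\lambda^{m-\beta-a}Q^{1/2} .$$

Let $\chi=0$ for the first choice and $\chi=1$ for the second. By Young's inequality, (13) implies for every $\omega\in(0,1)$ that
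$$\begin{aligned}\mathbb E\|\mu'-\rho\|_m^2\le{}&(1+C_\omega\tau b)\|h\|_m^2-c\tau\|\delta\|_{m-a}^2\\&+C\tau\big(\omega+\tau+\lambda_0^{-7/8}\big)Q+C_\omega\chi\tau\lambda^{2(m-\beta-a)}.\end{aligned} \tag{14}$$

**3. The MMD part.** We have
$$\mathcal D^2(\mu'-\nu)=\mathcal D^2(\delta)+2\int\mathcal K\delta\,\mathrm d(\mu'-\mu)+\mathcal D^2(\mu'-\mu).$$
For a test function $\varphi$, Taylor's formula along $u\mapsto\Psi_{u\tau V}$ shows that
$$\Big|\int\varphi\,\mathrm d(\mu'-\mu)-\tau\int\langle\nabla\varphi,V\rangle\,\mathrm d\mu\Big|\lesssim\tau^2\sup_{u\in[0,1]}\int\big(|\nabla\varphi|+|\nabla^2\varphi|\big)\circ\Psi_{u\tau V}\;|V|^2\,\mathrm d\mu. \tag{15}$$
First, take $\varphi=\mathcal K\delta$. By (9), $\mu\ge1/(2B)$ and $\mathbb E\|V\|_0^2\lesssim\mathcal D^2(\delta)$, we get
$$\mathbb E\int\mathcal K\delta\,\mathrm d(\mu'-\mu)\le-c\tau\|\delta\|_{-d}^2+C\tau^2b\,\mathcal D^2(\delta).$$
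Next, take the supremum in (15) over $\|\varphi\|_s\le1$. Since $s\ge2$ and the Jacobians are bounded from below, the Cauchy–Schwarz inequality gives
$$\|\mu'-\mu\|_{-s}\lesssim\tau\|\mu V\|_{-a}+\tau^2\|V\|_\infty\|V\|_0 .$$
By (F2), we have $\|\mu V\|_{-a}\lesssim\|V\|_{-a}$. Hence Theorem 1 yields $\mathbb E\mathcal D^2(\mu'-\mu)\lesssim\tau^2\|\delta\|_{-d}^2+\tau^4b\,\mathcal D^2(\delta)$. For small $\tau_0$, we arrive at
$$\mathbb E\mathcal D^2(\mu'-\nu)\le(1+C\tau b)\mathcal D^2(\delta)-c\tau\|\delta\|_{-d}^2. \tag{16}$$

**4. The growing weight.** By (16) and (12) with $q=-s$,
$$\big((\lambda')^{2(m+s)}-\lambda^{2(m+s)}\big)\,\mathbb E\mathcal D^2(\mu'-\nu)\lesssim\gamma\tau\lambda^{2(m+s-a)}\|\delta\|_{-s}^2\le\gamma\tau Q .$$
Adding this, (14) and $\lambda^{2(m+s)}$ times (16), we obtain
$$\mathbb E\mathcal L(\mu',\lambda')\le(1+C_\omega\tau b)\mathcal L(\mu,\lambda)+C_\omega\chi\tau\lambda^{2(m-\beta-a)}-\tau\Big(c-C\big(\omega+\tau+\gamma+\lambda_0^{-7/8}\big)\Big)Q .$$
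The last bracket is nonnegative if $\omega,\tau_0,\gamma$ are small and $\lambda_0$ is large. This proves (10) and (11). ∎

*Proof of Theorem 2.* All stage targets $\nu^{(l)}$ belong to the convex set $\mathcal C(B)$. Let $\lambda_j^{2a}=\lambda_0^{2a}+\gamma\tau j$ and $b_j=\lambda_j^{-2a-2\iota}$. Since $0<m_*-\beta<a$, a comparison with integrals gives
$$\sum_{j\ge0}\tau b_j\lesssim1,\qquad\sum_{i<j}\tau\lambda_i^{2(m_*-\beta-a)}\lesssim\lambda_j^{2(m_*-\beta)}. \tag{17}$$
We write times as $k=(l-1)T+j$, where $0\le j\le T$ for $l<L$ and $j\ge0$ for $l=L$. Thus the end of a stage is also the beginning of the next one. Let $Y_{l,j}$ and $Z_{l,j}$ be the Lyapunov functions at $(\bar\mu_k,\lambda_j)$ for the target $\nu^{(l)}$. Let $\zeta$ be the first time $k=(l-1)T+j$ at which

- (a) $Y_{l,j}>1$, or
- (b) $l<L$, $j=T$ and $\|\bar\mu_k-\nu^{(l)}\|_n>1/L$.

We set $G=\{\zeta=\infty\}$. By induction, Lemma 11 applies at every time $k<\zeta$.

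**1. Choice of $L$.** We have $\|\nu^{(l)}-\nu^{(l-1)}\|_n\le B/L$ and $\nu^{(0)}=\bar\mu_0$. Hence $Y_{l,0}\lesssim L^{-2}$ if $l=1$ or if (b) does not occur at the end of stage $l-1$. For large $L$, this excludes (a) at $j=0$.

By (10), the process $Y_{l,j}/\prod_{i<j}(1+C\tau b_i)$, stopped at $\zeta$, is a nonnegative supermartingale on $\{\zeta>(l-1)T\}$. The products are bounded by (17). By the maximal inequality, the flow is stopped by (a) during stage $l$ with probability $\lesssim L^{-2}$, uniformly in $T$. We fix $L$ so large that the sum over all $L$ stages is at most $p/2$.

**2. Choice of $T$.** Let $z_{l,j}=\mathbb E[Z_{l,j}1_{\{\zeta\ge(l-1)T+j\}}]$. By (11) and (17), we have $z_{l,j}\lesssim z_{l,0}+\lambda_j^{2(m_*-\beta)}$. Since $\mathcal D$ is bounded and the first summand of $Z$ does not depend on the target, we have $z_{1,0}\lesssim1$ and $z_{l+1,0}\le z_{l,T}+C$. Induction over $l$ yields
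$$z_{l,j}\le C_L\,\lambda_{\max\{j,T\}}^{2(m_*-\beta)}, \tag{18}$$
where $C_L$ does not depend on $T$.

Now let $-s\le q\le\beta$. We estimate the frequencies of $\bar\mu_k-\nu^{(l)}$ below $\lambda_j$ by $\mathcal D$. Above $\lambda_j$, we estimate $\bar\mu_k-1$ in $H^{m_*}$ and $\nu^{(l)}-1$ in $H^\beta$. This gives
$$\|\bar\mu_k-\nu^{(l)}\|_q^2\lesssim\lambda_j^{2(q-m_*)}Z_{l,j}+\lambda_j^{2(q-\beta)} .$$
Together with (18), we obtain
$$\mathbb E\big[1_{\{\zeta\ge k\}}\|\bar\mu_k-\nu^{(l)}\|_q^2\big]\lesssim C_L\lambda_j^{-2(\beta-q)}\qquad\text{for }j\ge T. \tag{19}$$
By (19) with $q=n$ and Markov's inequality, the flow is stopped by (b) with probability $\lesssim L^3C_L\lambda_T^{-4}$. We fix $T$ so large that this is at most $p/2$. Then $\mathbb P(G)\ge1-p$.

**3. The rate.** For $k\ge LT$, we have $l=L$, $j\ge T$ and $\lambda_j^{d-1}\ge\gamma\tau k/L$. Hence (19) is the claimed Sobolev estimate. For $k<LT$, it follows from (18) after increasing $C$. The Wasserstein estimate follows from the case $q=-1$ and (F4). ∎

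## C Proof of Theorem 3

Let $\ell\ge1$. For a spherical polynomial $g$ of degree at most $\ell$ with mean zero, set $\nu_g=1+c_0\ell^{-\beta}g$. Since $\beta>d/2$, we can choose $c_0=c_0(d,\beta)$ such that $\nu_g\in\mathcal C(2)\subset\mathcal C(B)$ and $\nu_g\le2$ whenever $\|g\|_0\le2$. For two such polynomials, (F4) gives
$$\mathcal W_2(\nu_g,\nu_{g'})\ge c_1\ell^{-\beta-1}\|g-g'\|_0. \tag{20}$$

**(i)** Let $\ell\ge1$ be minimal with $d_\ell\ge2k+n_0$, where $n_0$ is a large absolute constant. Then $\ell\lesssim k^{1/(d-1)}$. Let $g$ be a centered Gaussian vector in $\mathcal H_\ell$ with covariance $\mathrm{Id}/d_\ell$, so that $\mathbb P(\|g\|_0>2)\le\frac14$. We run the method on $\nu_g$, extending it arbitrarily to observations which do not come from a probability measure.

By (5), observing $F^\xi_{\nu_g}$ is equivalent to observing the single linear functional $g(\xi)$. Condition on the internal randomness of the method and on its observations. By induction over the observations, $g$ is then Gaussian with covariance $\Pi/d_\ell$, where $\Pi$ is an orthogonal projection of rank at least $d_\ell-k\ge d_\ell/2$. Among all balls of a given radius, the one centered at the mean has the largest Gaussian measure. Hence every ball of radius $\frac12$ has conditional probability at most
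$$\mathbb P\big(\chi^2_{\lceil d_\ell/2\rceil}\le d_\ell/4\big)\le\tfrac14,$$
where we used Chebyshev's inequality and that $n_0$ is large.

Under this conditioning, the output $\mu$ is fixed. By (20), the set of all $g$ with $\|g\|_0\le2$ and $\mathcal W_2(\mu,\nu_g)<\frac{c_1}4\ell^{-\beta-1}$ has diameter at most $\frac12$. Thus, with probability at least $\frac12$, we have both $\|g\|_0\le2$ and $\mathcal W_2(\mu,\nu_g)\ge\frac{c_1}4\ell^{-\beta-1}$. Since the supremum over $\mathcal C(B)$ dominates this average, (i) follows.

**(ii)** Let $\ell=\lceil C_1M^{1/(2\beta+d)}\rceil$. The space $\mathcal H_1\oplus\dots\oplus\mathcal H_\ell$ has dimension $D\gtrsim\ell^d$. Its unit ball contains $2^D$ points with pairwise distances at least $\frac12$. For each of them,
$$\mathrm{KL}(\nu_g^{\otimes M}\,\|\,\sigma^{\otimes M})\le M\|\nu_g-1\|_0^2\le c_0^2C_1^{-2\beta-d}\ell^d .$$
For large $C_1$, Fano's inequality shows that every test between these hypotheses has average error probability at least $\frac12$. We apply this to the test which selects the hypothesis closest to $\mu$ and conclude by (20). ∎

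## D Proof of Theorem 4

We need two estimates for measures without any regularity. The first one controls the size of a step.

**Lemma 12 (Rank Differences).** *Let $\alpha,\alpha',\rho,\rho'$ be probability measures on $[-1,1]$, where $\rho,\rho'$ have Lebesgue densities bounded by $A_0$. Let $F$ and $\tilde F$ be the distribution functions of $\alpha-\rho$ and $\alpha'-\rho'$, with the midpoint convention. Then*
$$\int F^2\,\mathrm d\alpha'\le CA_0\big(\|F\|_{L^2(\mathbb R)}^2+\|\tilde F\|_{L^2(\mathbb R)}^2\big)$$
*with an absolute constant $C$.*

*Proof.* The function $e(t):=\sup_u(|F(u)|-A_0|t-u|)$ is $A_0$-Lipschitz, has compact support and dominates $|F|$.

Let $y=|F(u)|>A_0|t-u|$. Since $F$ is a nondecreasing function minus an $A_0$-Lipschitz one, we have $|F(u')|\ge y-A_0|u'-u|$ for all $u'$ on one side of $u$. Hence the integral of $|F|$ over $[t-2y/A_0,\,t+2y/A_0]$ is at least $y^2/(2A_0)$, and its average is at least $y/8$. Thus $e$ is at most eight times the Hardy–Littlewood maximal function of $F$, and $\|e\|_{L^2}\le C\|F\|_{L^2}$. Integration by parts gives
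$$\int F^2\,\mathrm d\alpha'\le\int e^2\,\mathrm d\rho'-\int2ee'\tilde F\,\mathrm dt\le A_0\|e\|_{L^2}^2+2A_0\|e\|_{L^2}\|\tilde F\|_{L^2},$$
which proves the claim. ∎

The second estimate replaces the missing convexity. The essential point is that the exponent of $w$ is larger than one. We set
$$\theta:=\frac{2d-3}{2d+6} .$$

**Lemma 13 (Taylor Remainder of Rough Potentials).** *Let $(X,\bar X)$ be a random pair in $\mathbb S^d\times\mathbb S^d$, let $w=\mathbb E|X-\bar X|^2$ and let $\pi$ be the law of $\bar X$. Let $\alpha$ be a probability measure on $\mathbb S^d$ and let $\rho,\rho'\lesssim1$ be probability densities. Assume $\mathcal D(\alpha-\rho)\le D$ and $\mathcal D(\pi-\rho')\le D$. Then $\psi=\mathcal K(\alpha-\rho)$ fulfills, for every $\omega>0$,*
$$\mathbb E\big|\psi(X)-\psi(\bar X)-\langle\nabla\psi(X),X-\bar X\rangle\big|\le\omega D^2+C_\omega w^{1+\theta} .$$

*Proof.* We may assume $w>0$. Let $f=\alpha-\rho$. Formula (1) defines $\psi$ on $\mathbb R^{d+1}$. Let $\partial\psi$ be its Euclidean gradient, with the convention from (2).

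For $x\in\mathbb S^d$, we have $\langle\partial\psi(x),x\rangle=\frac12\psi(x)$ and $|\psi(x)|\le\frac12\mathbb E\int|F_f^\xi|\,\mathrm dt\le D$. Further, $\langle X,X-\bar X\rangle=\frac12|X-\bar X|^2$. Replacing $\nabla\psi$ by $\partial\psi$ thus costs at most $Dw\le\omega D^2+C_\omega w^2$. This is admissible since $w\le4$.

**1. Fourier estimates.** By Székely & Rizzo (2013, Prop. 2), $\mathcal D^2(f)$ is a constant multiple of $\int_{\mathbb R^{d+1}}|\hat f(z)|^2|z|^{-d-2}\,\mathrm dz$. For $\eta>0$, the Cauchy–Schwarz inequality and Plancherel's theorem give
$$\|g(\cdot/\eta)*f\|_\infty\lesssim_g\eta^{-1/2}D,\qquad\|g(\cdot/\eta)*f\|_{L^2(\mathbb R^{d+1})}^2\lesssim_g\eta^dD^2. \tag{21}$$
The first bound holds if $\hat g\in L^1$ and $\int|\hat g|^2|z|^{d+2}\,\mathrm dz<\infty$. The second holds for Schwartz functions $g$.

Let $\mathbb B_r(z)$ be the closed ball of radius $r$ around $z\in\mathbb R^{d+1}$. Choose a smooth $g$ with $1_{\mathbb B_3(0)}\le g\le1_{\mathbb B_4(0)}$ and set $q=g(\cdot/\eta)*f$. Since $\rho(\mathbb B_{4\eta}(z))\lesssim\eta^d$, we have for all $z$ that
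$$(\alpha+\rho)(\mathbb B_{3\eta}(z))\lesssim\eta^d+|q(z)|\lesssim\eta^d+\eta^{-1/2}D. \tag{22}$$
In the same way, $\pi(\mathbb B_\eta(z))\lesssim\eta^d+\eta^{-1/2}D$.

**2. The smooth part.** Let $\phi$ be a smooth function supported in $\mathbb B_1(0)$ which equals one near the origin. We split $\psi=\psi_1+\psi_2$ according to
$$|x|=|x|(1-\phi(x/\eta))+|x|\phi(x/\eta).$$
The Hessian of the first summand is $\eta^{-1}H(x/\eta)$, where $H$ is the Hessian of $|x|(1-\phi(x))$. The function $H$ differs from the $(-1)$-homogeneous Hessian of $|x|$ by an integrable function, so that $\hat H(z)=O(|z|^{-d})$ near zero. All sufficiently high derivatives of $H$ are integrable, so that $\hat H$ decays rapidly. Thus the first bound in (21) applies and gives $\|\partial^2\psi_1\|_\infty\lesssim\eta^{-3/2}D$. Hence $\psi_1$ contributes $\lesssim\eta^{-3/2}Dw$.

**3. The local part.** The second summand is supported in $\mathbb B_\eta(0)$ and is Lipschitz, uniformly in $\eta$. Integrating along the segment $[X,\bar X]$, we see that the remainder of $\psi_2$ is
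$$\lesssim|X-\bar X|\sup_{z\in[X,\bar X]}(\alpha+\rho)(\mathbb B_\eta(z)).$$
By (22), the event $|X-\bar X|>\eta$ contributes $\lesssim\eta^d\sqrt w+\eta^{-3/2}Dw$. On its complement, the supremum is at most $(\alpha+\rho)(\mathbb B_{2\eta}(\bar X))$. We square the first inequality in (22) and average it over $z\in\mathbb B_\eta(\bar X)$. By (21), this yields
$$\mathbb E\big[(\alpha+\rho)(\mathbb B_{2\eta}(\bar X))^2\big]\lesssim\eta^{2d}+\eta^{-d-1}\int q(z)^2\,\pi(\mathbb B_\eta(z))\,\mathrm dz\lesssim\eta^{2d}+\eta^{d-1}D^2+\eta^{-3/2}D^3 .$$

**4. Choice of $\eta$.** By the Cauchy–Schwarz and Young inequalities, the contributions of $\psi_1$ and $\psi_2$ sum to at most
$$C\eta^{-3/2}Dw+C\sqrt w\big(\eta^d+\eta^aD+\eta^{-3/4}D^{3/2}\big)\le\omega D^2+C_\omega\big(\eta^{-3}w^2+\eta^d\sqrt w+\eta^{d-1}w\big).$$
For $\eta=w^{3/(2d+6)}$, the first two terms in the last bracket equal $w^{1+\theta}$, and the third has a larger exponent. Renaming $\omega$ finishes the proof. ∎

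*Proof of Theorem 4.* Let $\mu_j$ and $\pi_j$ be the empirical measures of the $x_i^{(j)}$ and the $\bar x_i^{(j)}$, and let $w_j=\frac1N\sum_i|x_i^{(j)}-\bar x_i^{(j)}|^2$. Then $w_0=0$. Denote by $\mathbb E_j$ the conditional expectation given the initial points and $\xi_0,\dots,\xi_{j-1}$. Let $\zeta$ be the stopping time from Appendix B.

**1. One step.** Let $j<\zeta$ and $l=l(j)$. We drop the time index of the particles and set
$$D_0=\mathcal D(\mu_j-\bar\mu_j),\qquad D_1=\mathcal D(\pi_j-\bar\mu_j),\qquad D_2=\mathcal D(\hat\nu-\nu)\ge\mathcal D(\hat\nu^{(l)}-\nu^{(l)}).$$
Let $\bar V=V_{\xi_j}[\bar\mu_j-\nu^{(l)}]$ be the field of the population flow. By linearity, the field of Algorithm 1 is $\bar V+V_{\xi_j}[f]$, where
$$f=(\mu_j-\bar\mu_j)-(\hat\nu^{(l)}-\nu^{(l)}).$$
By (9) and (17), we have $\|\mathbb E_j\bar V\|_{C^1}+\mathbb E_j\|\bar V\|_{C^1}^2\le\tilde b_j$ for deterministic numbers with $\sum_j\tau\tilde b_j\lesssim L$.

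A tangential step does not decrease the norm. Hence the normalization in $\Psi$ is the projection onto the closed unit ball, which is $1$-Lipschitz. Expanding the square and using (2), we obtain
$$\mathbb E_jw_{j+1}\le(1+C\tau\tilde b_j)w_j-\frac{2\tau}N\sum_i\langle\nabla\mathcal Kf(x_i),x_i-\bar x_i\rangle+2\tau^2\,\mathbb E_j\int|V_{\xi_j}[f]|^2\,\mathrm d\mu_j .$$
The densities $\bar\mu_j$ and $\nu^{(l)}$ are bounded, and so are the Lebesgue densities of their projections. We apply Lemma 12 to both summands of $f$, with $\alpha',\rho'$ the projections of $\mu_j,\bar\mu_j$. By (1), the last term is then $\lesssim\tau^2(D_0^2+D_2^2)$.

For the middle term, we apply Lemma 13 to both summands of $f$, with $(X,\bar X)=(x_i,\bar x_i)$ for a uniformly chosen $i$ and $D=D_0+D_1+D_2$. By the Cauchy–Schwarz inequality for $\mathcal D$,
$$\frac1N\sum_i\big(\mathcal Kf(x_i)-\mathcal Kf(\bar x_i)\big)=\int\mathcal Kf\,\mathrm d(\mu_j-\pi_j)\ge D_0^2-D_0D_1-D_0D_2-D_1D_2 .$$
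For small $\omega$, this gives
$$\frac1N\sum_i\langle\nabla\mathcal Kf(x_i),x_i-\bar x_i\rangle\ge\tfrac12D_0^2-C\big(D_1^2+D_2^2+w_j^{1+\theta}\big).$$
If $\tau_0$ is small, the terms containing $D_0$ have a nonpositive sum. Hence
$$\mathbb E_jw_{j+1}\le(1+C\tau\tilde b_j)w_j+C\tau\big(D_1^2+D_2^2+w_j^{1+\theta}\big). \tag{23}$$
Finally, the $\bar x_i^{(j)}$ are independent with law $\bar\mu_j$ given the directions. Thus (1) gives $\mathbb ED_1^2\le1/N$ for every $j$.

**2. Summation.** Let $\zeta'$ be the minimum of $\zeta$, $k$ and the first $j$ with $w_j>k^{-1/\theta}$. For $j<\zeta'$, we have $w_j^{1+\theta}\le w_j/k$. Applying the discrete Grönwall inequality to $\mathbb Ew_{\min\{j,\zeta'\}}$, we deduce from (23) that
$$\mathbb Ew_{\zeta'}\le C_Lk\big(D_2^2+1/N\big)\le C_LAk^{-\frac{2(\beta+1)}{d-1}} .$$
By Markov's inequality, with probability at least $1-2p$ we have $\zeta=\infty$ and $w_{\zeta'}\le Ck^{-2(\beta+1)/(d-1)}$, where $C=C_LA/p$. By (4),
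$$2(\beta+1)\theta\ge\frac{(d+7)(2d-3)}{2d+6}>d-1 .$$
Hence the bound on $w_{\zeta'}$ is smaller than $k^{-1/\theta}$ for all $k\ge k_0$, where $k_0$ depends only on $C,d,\beta$. This forces $\zeta'=k$ and proves the claim. For $k<k_0$, it follows from $w_k\le4$ after increasing $C$. ∎

## E Proofs of Theorem 5 and Corollary 8

Theorem 4 cannot be applied to the pair $(\nu_M,\nu)$ without losing the sharp rate. Instead, we compare with a population flow whose target contains the low frequencies of the sampling error. This target appears only in the proof. Here, constants denoted by $C$ may depend on $\tau$ and $p$.

*Proof of Theorem 5.* Choose $\tau,L,T$ according to Theorems 2 and 4 for $2B$ and $p/5$. Let
$$\lambda=c_2\,\varepsilon^{-\frac1{\beta+1}},\qquad\tilde\nu=\nu+S_\lambda(\nu_M-\nu),$$
where $c_2\in(0,1)$ is fixed below. Expanding in an orthonormal basis of $\mathcal H_\ell$, we get
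$$\mathbb E\|\Pi_\ell(\nu_M-\nu)\|_0^2\le\|\nu\|_\infty d_\ell/M\lesssim\ell^{d-1}/M,\qquad\ell\ge1. \tag{24}$$
The component of degree zero vanishes. Summation over $\ell$ yields
$$\mathbb E\|\tilde\nu-\nu\|_\beta^2\lesssim\frac{\lambda^{2\beta+d}}M\le c_2,\qquad\mathbb E\|\tilde\nu-\nu\|_{-1}^2\lesssim\frac{\lambda^{d-2}}M\le\varepsilon^2,\qquad\mathbb E\mathcal D^2(\nu_M-\tilde\nu)\lesssim\frac1{\lambda M}\le\frac{\varepsilon^{\frac{2\beta+d+1}{\beta+1}}}{c_2}. \tag{25}$$
Choose $c_2$ small and then $A$ large, depending only on $d,\beta,B,p$. By Markov's inequality, (F2) and (F4), the data fulfill
$$\tilde\nu\in\mathcal C(2B),\qquad\mathcal W_2(\tilde\nu,\nu)\le C\varepsilon,\qquad\mathcal D^2(\nu_M-\tilde\nu)+\frac1N\le Ak^{-\frac{2\beta+d+1}{d-1}} \tag{26}$$
with probability at least $1-p/5$.

Condition on such data, and let $\bar\mu_k$ and $\bar x_i^{(k)}$ belong to the population flow with target $\tilde\nu$. By Theorem 4, we have $\frac1N\sum_i|x_i^{(k)}-\bar x_i^{(k)}|^2\le C\varepsilon^2$ with probability at least $1-2p/5$. By Theorem 2 and (26), we have $\mathbb E[1_G\mathcal W_2^2(\bar\mu_k,\nu)]\le C\varepsilon^2$ and $\mathbb P(G)\ge1-p/5$.

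Choose an optimal plan between $\bar\mu_k$ and $\nu$ which depends measurably on the data and the directions (Villani, 2009, Cor. 5.22). Draw the $z_i$ independently from its conditional distributions given $\bar x_i^{(k)}$. If (26) fails, draw them independently from $\nu$. In both cases, the conditional law of $(z_i)_i$ given the data and the directions is $\nu^{\otimes N}$. This proves the claimed independence. Under (26), we have
$$\mathbb E\Big[1_G\frac1N\sum_i|\bar x_i^{(k)}-z_i|^2\Big]=\mathbb E\big[1_G\mathcal W_2^2(\bar\mu_k,\nu)\big]\le C\varepsilon^2 .$$
Markov's inequality with failure probability $p/5$, a union bound and the triangle inequality give the first assertion.

For the second one, let $\pi$ be the empirical measure of the $z_i$ and $t=N^{-2/d}$. The heat semigroup fulfills $\mathcal W_2^2(\pi,e^{t\Delta}\pi)\lesssim t$. By (F4) and the analogue of (24),
$$\mathbb E\mathcal W_2^2(e^{t\Delta}\pi,\nu)\lesssim\mathbb E\|e^{t\Delta}(\pi-\nu)\|_{-1}^2+\|e^{t\Delta}\nu-\nu\|_{-1}^2\lesssim t^{1-d/2}/N+t\lesssim N^{-2/d}\le\varepsilon^2 .$$
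Markov's inequality and the first assertion finish the proof. ∎

*Proof of Corollary 8.* The projection $\operatorname{pr}\colon\mathbb S^{d_0+1}\to\mathbb B$ onto the first $d_0$ coordinates maps $\sigma$ to the uniform distribution on $\mathbb B$. Hence a lifted sample has the density $\nu=\operatorname{vol}(\mathbb B)\,f\circ\operatorname{pr}$. The map $f\mapsto f\circ\operatorname{pr}$ is bounded from $H^\beta(\mathbb B)$ to $H^\beta(\mathbb S^d)$, by the chain rule for integer orders and by interpolation otherwise. Thus $\nu\in\mathcal C(B')$ for some $B'=B'(d,\beta,B)$.

Let $\hat\nu$ be the empirical measure of all lifts. Let $\nu^\circ$ be the average of the uniform distributions on the circles $\operatorname{pr}^{-1}(y_j)$. Given the data, the lifts are independent and there are at least $N$ of them. Hence $\mathbb E\mathcal D^2(\hat\nu-\nu^\circ)\le1/N$ by (1).

The measures $\nu^\circ$ and $\nu$ are invariant under rotations of the last two coordinates. The invariant spherical polynomials are exactly the polynomials in the first $d_0$ coordinates. Therefore, the invariant subspace of $\mathcal H_\ell$ has dimension $\lesssim\ell^{d_0-1}$, and (24) improves to $\mathbb E\|\Pi_\ell(\nu^\circ-\nu)\|_0^2\lesssim\ell^{d_0-1}/M$. For $\tilde\nu=\nu+S_\lambda(\nu^\circ-\nu)$ with $\lambda$ as before, we obtain
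$$\mathbb E\|\tilde\nu-\nu\|_\beta^2\lesssim\frac{\lambda^{2\beta+d_0}}M\le c_2,\qquad\mathbb E\|\tilde\nu-\nu\|_{-1}^2\lesssim\frac{\lambda^{d_0-2}}M\le\varepsilon^2,\qquad\mathbb E\mathcal D^2(\hat\nu-\tilde\nu)\lesssim\frac1{\lambda^2M}+\frac1N\le\frac{2\,\varepsilon^{\frac{2\beta+d+1}{\beta+1}}}{c_2^2} .$$
These bounds replace (25), and the rest of the proof of Theorem 5 applies with $\hat\nu$ in place of $\nu_M$. Since $\operatorname{pr}$ is $1$-Lipschitz and maps $\nu$ to $f$, the claim follows. ∎
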